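# Limits of Feasibility Repair for Mean-Field Neural Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural decision rule for constrained contextual stochastic optimization can be trained on an augmented Lagrangian and made feasible afterwards. The guarantee of Liu et al. [2025] for this scheme is of order $M^{-1/4}$ in the sample size $M$. In this paper, we determine how far it can be improved by changing the temperature, the penalty or the final repair. We study exact mean-field saddle points with bounded neurons, convex Lipschitz costs, well-conditioned polyhedral constraints, and a population primal-dual solution of bounded relative entropy. For a fixed penalty, no repair computed from the trained networks beats $M^{-1/4}$ in the worst case, at any temperature, although the minimax rate is $M^{-1/2}$. For smooth costs, Euclidean projection still has rate $M^{-1/4}$, the best repair that reads only the primal network has rate $M^{-1/3}$, and the best repair that reads both networks has rate $M^{-1/2}$. We prove matching bounds for every Hölder exponent and every penalty $\lambda\ge1$. We also give a fixed curved feasible set in $\mathbb R^3$ on which repairs without dual information cannot beat $M^{-1/4}$, even for linear costs.

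## 1 Introduction

In contextual stochastic optimization (CSO), a decision maker observes a covariate and then chooses an action whose cost is random. A decision rule learned from past data maps each covariate directly to an action [Ban and Rudin, 2019]. Neural networks are flexible decision rules, but their outputs need not satisfy the constraints on the action.

One remedy places an optimization or correction layer inside the network [Amos and Kolter, 2017, Donti et al., 2021]. A cheaper one trains a primal and a dual network on an augmented Lagrangian [Park and Van Hentenryck, 2022]. Liu et al. [2025] take the second route. They train in the mean-field regime at temperature $\tau$ and apply one Euclidean projection at the end. At convergence, their bound on the excess cost is of order $\sqrt\tau+1/\sqrt{\tau M}$, which is at best $M^{-1/4}$.

This leaves open why the rate is slower than the usual $M^{-1/2}$. The analysis could be loose, the projection could be a poor repair, or training could discard information that no repair can recover.

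In this paper, we separate these explanations under a quantitative, population form of realizability. Both terms of the bound are sharp. For Lipschitz costs, training does discard information: even a repair that reads the full parameter distributions of both networks cannot improve the exponent. For smoother costs and polyhedral constraints, projection is suboptimal, and we find the exact rates with and without access to the dual network. The lower bounds are the main contribution. They rest on pairs of problems that the sample tells apart easily but the trained networks do not.

## 2 Model Setup

### 2.1 Contextual Stochastic Optimization

Let $(X,Z)\sim\mathcal D$ be a context and an outcome, and let $\hat{\mathbb E}$ denote the average over $M$ independent samples. A decision $y$ has cost $\Psi(y,Z)$ and finite conditional cost $\psi_x(y)=\mathbb E[\Psi(y,Z)\mid X=x]$. We write $|\cdot|$ for the Euclidean norm. Except in Theorem 2, the feasible set is a polyhedron
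$$\mathcal Y=\{y: c(y)\in\mathcal K\},\qquad c(y)=Ay-b,\qquad \|A\|_{\rm op}\le1 .$$
The cone $\mathcal K$ requires $u_j=0$ for equality indices $j$ and $u_j\le0$ for inequality indices.

Let $f_\star$ be an optimal rule. The excess cost of a learned feasible rule $\hat f$ is
$$\mathcal R(\hat f)=\mathbb E\big[\psi_X(\hat f(X))-\psi_X(f_\star(X))\big],$$
where the expectation covers the sample and a fresh context.

### 2.2 Augmented Lagrangian Training in the Mean-Field Regime

Given neurons $\phi_1,\phi_2$, the primal and dual networks are $f_\mu(x)=\mathbb E_{\theta\sim\mu}\phi_1(x;\theta)$ and $\Lambda_\nu(x)=\mathbb E_{\omega\sim\nu}\phi_2(x;\omega)$. Write $\mathsf{KL}(\cdot)$ for entropy relative to the standard Gaussian. For a penalty $\lambda\ge1$ and a temperature $\tau>0$, training solves
$$\min_\mu\max_\nu\ \hat{\mathbb E}\big[\Psi(f_\mu(X),Z)+P\big(c(f_\mu(X)),\Lambda_\nu(X)\big)\big]+\tau\mathsf{KL}(\mu)-\tau\mathsf{KL}(\nu),\tag{1}$$
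where
$$P(u,v)=\min_{s\in\mathcal K}\Big\{\langle v,u-s\rangle+\frac\lambda2|u-s|^2\Big\}.\tag{2}$$
This is problem (9) of Liu et al. [2025]. We study its unique saddle point $(\bar\mu,\bar\nu)$ and write $\bar f,\bar\Lambda$ for the trained networks. Throughout,
$$\varepsilon=M^{-1/2},\qquad \eta=\varepsilon/\lambda .$$

### 2.3 Repair Rules and Algorithm

A *repair* is a measurable map $\hat f(x)=T(\bar\mu,\bar\nu,x)\in\mathcal Y$. It may depend on the constraints, on $\Psi,\phi_1,\phi_2$, on $\lambda,\tau,M$, and on the constants in our assumptions. It sees neither $\mathcal D$ nor the sample, since with the sample it could simply retrain. A repair is *dual-free* if it ignores $\bar\nu$. The projection $\Pi_{\mathcal Y}(\bar f(x))$ is an example.

Our upper bounds use the following rule. For a set $I$ of inequality indices, let $F_I=\{y\in\mathcal Y:c_j(y)=0\text{ for all }j\in I\}$.

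**Algorithm 1** Face projection $S_t(y)$

1. **Input:** a point $y$ and a threshold $t\ge0$.
2. Let $I$ be the set of inequality indices with $c_j(y)\ge-t$.
3. **Output:** $\Pi_{F_I}(y)$ if $F_I\neq\emptyset$, and $\Pi_{\mathcal Y}(y)$ otherwise.

Unlike projection, this rule can move a point that is already feasible.

## 3 Main Results

Fix $B\ge1$ and $\alpha\in[0,1]$.

**Assumption 1** (Realizability). There are $\mu_\star,\nu_\star$ with $\mathsf{KL}(\mu_\star)+\mathsf{KL}(\nu_\star)\le B$ whose networks $f_\star,\Lambda_\star$ form a KKT pair at almost every $x$. That is, $f_\star(x)\in\mathcal Y$, the inequality entries of $\Lambda_\star(x)$ are nonnegative, $\langle\Lambda_\star(x),c(f_\star(x))\rangle=0$, and $f_\star(x)$ minimizes $\psi_x+\langle\Lambda_\star(x),c(\cdot)\rangle$ over all $y$.

The realizability assumption of Liu et al. [2025] concerns the empirical problem and has no entropy bound. Since ours differs, we prove all upper bounds afresh.

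**Assumption 2** (Regularity). We have $|\phi_1|,|\phi_2|\le B$. Each $\Psi(\cdot,z)$ is convex and $B$-Lipschitz, and
$$\psi_x(y+w)+\psi_x(y-w)-2\psi_x(y)\le B|w|^{1+\alpha}\quad\text{for all }x,y,w .$$

Up to the value of $B$, the last condition is automatic for $\alpha=0$, and for $\alpha>0$ it follows from an $\alpha$-Hölder gradient.

**Assumption 3** (Conditioning). Let $\mathrm{res}_I(y)$ be the largest violation at $y$ of the equations and inequalities defining $F_I$. For all $I$ and $y$, we have $\operatorname{dist}(y,F_I)\le B\,\mathrm{res}_I(y)$ if $F_I\ne\emptyset$, and $\mathrm{res}_I(y)\ge1/B$ if $F_I=\emptyset$.

Every polyhedron satisfies this for some $B$. The first part is the error bound of Hoffman [1952], and the second holds because the minimum of $\mathrm{res}_I$ is attained.

Let $\mathcal C_\alpha(B)$ be the class of all problems, including their neurons, that satisfy Assumptions 1–3. The dimensions are unrestricted.

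**Theorem 1.** *There are absolute constants $B_0,M_0$ such that, for $B\ge B_0$, $M\ge M_0$, $\lambda\ge1$ and $\alpha\in[0,1]$,*
$$\inf_{\tau>0}\ \inf_T\ \sup_{\mathcal C_\alpha(B)}\mathcal R\ \asymp\ M^{-1/2}+\big(\lambda\sqrt M\big)^{-\gamma}.$$
*Here $T$ ranges over one of the classes in Table 1, and $\gamma$ is given there. The implied constants depend only on $B$. The minimax rate over all learning algorithms is $M^{-1/2}$.*

Table 1: Exact worst-case rates.

| Repair | $\gamma$ | Rate for fixed $\lambda$ | Order of the least $\lambda$ giving $M^{-1/2}$ |
|---|---|---|---|
| Projection | $\frac12$ | $M^{-1/4}$ | $M^{1/2}$ |
| Dual-free | $\frac{1+\alpha}{2+\alpha}$ | $M^{-(1+\alpha)/(4+2\alpha)}$ | $M^{1/(2+2\alpha)}$ |
| Arbitrary | $\frac{1+\alpha}2$ | $M^{-(1+\alpha)/4}$ | $M^{(1-\alpha)/(2+2\alpha)}$ |

At $\alpha=0$, which is the cost class of Liu et al. [2025], the three rows coincide. The lower bounds use one constraint, at most two contexts and two decision variables, and smooth neurons with at most two parameters.

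The gain in the second row does not extend to general convex constraints. Let $q(u)=u^2/2$ for $|u|\le1$ and $q(u)=|u|-1/2$ otherwise. Define
$$\mathcal Y_\circ=\{y\in\mathbb R^3:c(y)\le0\},\qquad c(y)=\big(y_2-y_3,\ -y_2-y_3,\ q(y_1)-y_3\big).$$

**Theorem 2.** *Let $M\ge M_0$ and $1\le\lambda\le\sqrt M/4$. There are two problems on $\mathcal Y_\circ$ with linear costs and the same $\Psi,\phi_1$ that satisfy Assumptions 1 and 2 with $B=B_0$ and $\alpha=1$. In each, the dual network is fixed at the exact multiplier. For every $\tau>0$, any single map $T(\bar\mu,x)\in\mathcal Y_\circ$ has $\mathcal R\ge c_0\lambda^{-1/2}M^{-1/4}$ on one of the two, where $c_0>0$ is absolute.*

These examples use small networks. For projection, the obstruction also occurs with ordinary networks that can take arbitrary values in $(-1,1)$ on the support of $X$.

**Theorem 3.** *Let $\phi_1(x;\theta)=(\tanh\langle\theta^1,x\rangle,\tanh\langle\theta^2,x\rangle)$ and $\phi_2(x;\omega)=\tanh\langle\omega,x\rangle$. For all $\lambda\ge1$, $\tau>0$ and $M\ge1$, there is a problem in $\mathcal C_0(B_0)$ with unit-norm contexts, in a dimension depending on $\lambda,\tau,M$, such that*
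$$\mathcal R(\Pi_{\mathcal Y}\bar f)\ge c_\lambda\min\Big\{1,\ \sqrt\tau+\frac1{\sqrt{\tau M}}\Big\}.$$
*The constant $c_\lambda>0$ depends only on $\lambda$.*

## 4 Conclusion

This paper has determined the worst-case value of repairing a mean-field augmented Lagrangian decision rule after training. Under Assumptions 1–3 with Lipschitz costs, improving on $M^{-1/4}$ requires a growing penalty. With smoother costs a better repair suffices, and the dual network carries information that the primal network lacks.

The results concern exact saddle points at infinite width, and the worst case in Theorem 1 includes the choice of neurons. Its hard dual networks represent the population multiplier but cannot cancel the sampling noise. Theorem 3 removes this feature for projection with Lipschitz costs. Whether it can be removed for arbitrary repairs remains open.

## References

T. Aebersold, S. Massoudi, and M. Fuge. Only project once: Projection-adaptive loss for exact constraint satisfaction. arXiv:2610.04572, 2026.

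B. Amos and J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.

G.-Y. Ban and C. Rudin. The big data newsvendor: Practical insights from machine learning. *Operations Research*, 67(1):90–108, 2019.

I. Boero, I. Hounie, L. F. O. Chamon, and A. Ribeiro. Everywhere learning: Artificial intelligence with pointwise constraints. arXiv:2606.01557, 2026a.

I. Boero, J. Nixon, and A. Ribeiro. Learning samples importance: Parameterizing dual variables in everywhere learning. arXiv:2609.36310, 2026b.

W. Chen, M. Tanneau, and P. Van Hentenryck. End-to-end feasible optimization proxies for large-scale economic dispatch. arXiv:2304.11726, 2023.

P. L. Donti, D. Rolnick, and J. Z. Kolter. DC3: A learning method for optimization with hard constraints. arXiv:2104.12225, 2021.

F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9(1):14–32, 1998.

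A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

Z. Liu, Z. Xu, F. Liu, R. Gao, and S. Li. Neural decision rule for constrained contextual stochastic optimization. *NeurIPS Workshop MLxOR*, 2025.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM Journal on Control and Optimization*, 43(3):970–985, 2004.

S. Park and P. Van Hentenryck. Self-supervised primal-dual learning for constrained optimization. arXiv:2208.09046, 2022.

V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57:325–335, 1992.

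# A Related Literature

**Learning under Pointwise Constraints.** The closest work is Liu et al. [2025]. We take from it the training problem and the strategy of combining vector contraction [Maurer, 2016] with entropy control. Boero et al. [2026a] study dual learnability under pointwise constraints. For parameterized multipliers, Boero et al. [2026b, Theorem 1] bound violation and objective error in terms of the square root of the uniform-convergence error. This again gives $M^{-1/4}$ when that error is $M^{-1/2}$. We know of no earlier lower bound that covers all repairs of the trained networks.

**Restoring Feasibility.** Chen et al. [2023] and Aebersold et al. [2026] find experimentally that repairing only after training can give worse objective values than training with the repair. The ideas behind Algorithm 1 are classical. Ye [1992] terminates interior-point methods by projecting onto a guessed optimal face, and Facchinei et al. [1998] identify active constraints by a threshold computed from a primal-dual residual. In optimal control, post-processing with the adjoint variable raises the order of convergence [Meyer and Rösch, 2004]. We use such rules to show that our lower bounds are attained. The testing arguments follow Le Cam's method [Tsybakov, 2009], applied to the trained networks in place of the sample.

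# B Derivation of the Residual Form

Let $s$ attain the minimum in (2), and put $r=r(u,v)=u-s$. Minimizing each coordinate gives
$$r_j=u_j\ \text{ for equalities},\qquad r_j=\max\{u_j,-v_j/\lambda\}\ \text{ for inequalities}.\tag{3}$$
An inequality therefore contributes $\frac\lambda2\big([u_j+v_j/\lambda]_+^2-v_j^2/\lambda^2\big)$ to $P$, as in Liu et al. [2025]. The function $P$ is convex in $u$, nondecreasing in the inequality entries of $u$, concave in $v$, and satisfies
$$\nabla_uP=v+\lambda r,\qquad \nabla_vP=r.\tag{4}$$

The data term in (1) is bounded and convex-concave, and it depends continuously on finitely many integrals of bounded functions. Relative entropy is strictly convex, and its sublevel sets are compact for setwise convergence. Sion's minimax theorem on large sublevel sets thus gives a saddle point, which is unique.

# C Performance Guarantees

In this section and its proofs, Assumptions 1–3 hold and $C$ depends only on $B$. For a context $x$, a point $y$ and a multiplier $v$, let $r=r(c(y),v)$ and $s=c(y)-r$. Define
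$$D_x(y)=\psi_x(y)-\psi_x(f_\star(x))+\langle\Lambda_\star(x),c(y)\rangle,\qquad h(r)=\min\{\lambda|r|^2,|r|\}.$$
We measure error by
$$\begin{aligned}\Phi_x(y,v)&=\psi_x(y)-\psi_x(f_\star(x))+\langle\Lambda_\star(x),r\rangle+h(r)\\&=D_x(y)+\langle\Lambda_\star(x),-s\rangle+h(r).\end{aligned}\tag{5}$$
The three terms in the last line are nonnegative. They measure Lagrangian suboptimality, failure of complementary slackness, and the size of the residual.

### C.1 Estimation Error Bound

**Proposition 1.** *Let $e_\tau=\tau+1/(\tau M)$. Then $\mathbb E\,\Phi_X(\bar f(X),\bar\Lambda(X))\le Ce_\tau$.*

The truncation in $h$ makes the constant independent of $\lambda$.

### C.2 Repair Error Bound

**Proposition 2.** *Let $\bar r(x)=r(c(\bar f(x)),\bar\Lambda(x))$. For every constant $t>0$,*
$$\begin{aligned}
\mathcal R(\Pi_{\mathcal Y}\bar f)&\le C\big(e_\tau+(e_\tau/\lambda)^{1/2}\big),\\
\mathcal R(S_t\bar f)&\le C\big(e_\tau+t^{1+\alpha}+e_\tau/(\lambda t)\big),\\
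\mathcal R(S_{2|\bar r|}\bar f)&\le C\big(e_\tau+(e_\tau/\lambda)^{(1+\alpha)/2}\big).
\end{aligned}$$

In the second bound, $t^{1+\alpha}$ pays for moving an interior optimum to the boundary, and $e_\tau/(\lambda t)$ pays for active constraints that the threshold misses.

# D Lower Bounds

In this section and its proofs, $\gtrsim$ hides an absolute positive constant, and $M\ge M_0$.

### D.1 Statistical Error

**Proposition 3.** *Every learning algorithm has $\mathcal R\gtrsim\varepsilon$ on some problem in $\mathcal C_\alpha(B_0)$.*

This standard bound is included for completeness.

### D.2 Projection and Dual-Free Repairs

**Proposition 4.** *For every $\tau>0$, projection has $\mathcal R\gtrsim\eta^{1/2}$ on some problem in $\mathcal C_\alpha(B_0)$. Every dual-free repair has $\mathcal R\gtrsim\eta^{(1+\alpha)/(2+\alpha)}$ on some problem in $\mathcal C_\alpha(B_0)$.*

In the proof, a rare context has its optimum on the boundary, but training leaves its decision a distance of order $t$ inside. Exactly the same primal network arises when that context is common and its optimum is interior.

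### D.3 Arbitrary Repairs

**Proposition 5.** *For every $\tau>0$, every repair has $\mathcal R\gtrsim\eta^{(1+\alpha)/2}$ on some problem in $\mathcal C_\alpha(B_0)$.*

Here training violates an equality constraint by order $\sqrt\eta$, and a free coordinate compensates in the cost. The networks do not reveal the sign of the compensation.

### D.4 Combining the Bounds

*Proof of Theorem 1.* Propositions 3–5 give the lower bounds. For the upper bounds, take $\tau=\varepsilon$ in Proposition 2, so that $e_\tau=2\varepsilon$, and take $t=\eta^{1/(2+\alpha)}$ in its second line. Projection with $\lambda=\sqrt M$ then has rate $\varepsilon$, which is minimax by Proposition 3. □

# E Omitted Proofs

### E.1 Proofs for Section C.1

*Proof of Proposition 1.* Write $\bar r=r(c(\bar f),\bar\Lambda)$ and $\bar s=c(\bar f)-\bar r$. Compare $\bar\mu$ with $(1-a)\bar\mu+a\mu_\star$ in (1). Using the slack $(1-a)\bar s+a\,c(f_\star)\in\mathcal K$ in (2) bounds the new penalty by
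$$(1-a)\langle\bar\Lambda,\bar r\rangle+\tfrac\lambda2(1-a)^2|\bar r|^2 .$$
Apply convexity of $\Psi$ and $\mathsf{KL}$, divide by $a$, and let $a\downarrow0$. This gives
$$\hat{\mathbb E}\big[\Psi(\bar f,Z)-\Psi(f_\star,Z)+\langle\bar\Lambda,\bar r\rangle+\lambda|\bar r|^2\big]\le\tau\mathsf{KL}(\mu_\star)-\tau\mathsf{KL}(\bar\mu).$$
Comparing $\bar\nu$ with $(1-a)\bar\nu+a\nu_\star$ and using (4) gives
$$\hat{\mathbb E}\langle\Lambda_\star-\bar\Lambda,\bar r\rangle\le\tau\mathsf{KL}(\nu_\star)-\tau\mathsf{KL}(\bar\nu).$$

For $\pi=(\mu,\nu)$, put $H(\pi)=\mathsf{KL}(\mu)+\mathsf{KL}(\nu)$ and $V_\pi(x)=(f_\mu(x),\Lambda_\nu(x))$. With $r=r(c(f_\mu(x)),\Lambda_\nu(x))$, let
$$G_\pi(x,z)=\Psi(f_\mu(x),z)-\Psi(f_\star(x),z)+\langle\Lambda_\star(x),r\rangle+h(r).$$
Adding the two inequalities shows that $\hat{\mathbb E}G_{\bar\pi}+\tau H(\bar\pi)\le\tau B$. By (5) and symmetrization with independent signs $\chi_i$,
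$$\begin{aligned}\mathbb E\,\Phi_X(\bar f,\bar\Lambda)&\le\tau B+\mathbb E\sup_\pi\big\{(\mathbb E_{\mathcal D}-\hat{\mathbb E})G_\pi-\tau H(\pi)\big\}\\&\le\tau B+\mathbb E\sup_\pi\Big\{\frac2M\sum_i\chi_iG_\pi(x_i,z_i)-\tau H(\pi)\Big\}.\end{aligned}\tag{6}$$

By (3), $r$ is 1-Lipschitz in $V_\pi(x)$, and $h$ is 2-Lipschitz. Hence $G_\pi$ is $L$-Lipschitz in $V_\pi(x)$ with $L=2B+2$. We use the contraction argument of Maurer [2016] with an offset. For a vector $\boldsymbol\chi$ of independent signs, Khintchine's inequality gives $|w|\le\sqrt2\,\mathbb E|\langle\boldsymbol\chi,w\rangle|$. So at one sample point, for any offset $O$ bounded above,
$$\begin{aligned}\mathbb E\sup_\pi\{\chi G_\pi+O(\pi)\}&=\tfrac12\sup_{\pi,\pi'}\{G_\pi-G_{\pi'}+O(\pi)+O(\pi')\}\\
&\le\tfrac12\,\mathbb E\sup_{\pi,\pi'}\{\sqrt2L|\langle\boldsymbol\chi,V_\pi-V_{\pi'}\rangle|+O(\pi)+O(\pi')\}\\
&=\mathbb E\sup_\pi\{\sqrt2L\langle\boldsymbol\chi,V_\pi\rangle+O(\pi)\}.\end{aligned}$$

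Apply this to each sample point in (6). The supremum then splits into a primal part and a dual part. The Gibbs variational formula, Jensen's inequality and $\cosh a\le e^{a^2/2}$ bound the primal part by
$$\tau\log\mathbb E_{\theta\sim\mathcal N(0,I)}\mathbb E_{\boldsymbol\chi}\exp\Big(\frac{2\sqrt2L}{\tau M}\sum_i\langle\boldsymbol\chi_i,\phi_1(x_i;\theta)\rangle\Big)\le\frac{4L^2B^2}{\tau M}.$$
The dual part has the same bound. □

### E.2 Proofs for Section C.2

*Proof of Proposition 2.* Fix $x$ and write $y=\bar f(x)$, $r=\bar r(x)$, $s=c(y)-r$ and $\Phi=\Phi_x(y,\bar\Lambda(x))$. Let $\Delta(y')=\psi_x(y')-\psi_x(f_\star(x))$. The first line of (5) gives
$$\Delta(y')\le\Phi+B|r|+B|y'-y|.\tag{7}$$

By (3), $\mathrm{res}_\emptyset(y)\le|r|$, so $|\Pi_{\mathcal Y}y-y|\le B|r|$. Also $|r|\le h(r)+\sqrt{h(r)/\lambda}$ and $h(r)\le\Phi$. The first bound follows from (7), Proposition 1 and Jensen's inequality.

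Next we show that, for every $t\ge0$,
$$\Delta(S_ty)\le C\big(\Phi+t^{1+\alpha}+|r|\,\mathbf 1\{2|r|>t\}\big).\tag{8}$$
Let $y'=S_ty$, and let $I$ be as in Algorithm 1. By (3), $\mathrm{res}_I(y)\le\max\{t,|r|\}$. Thus $|y'-y|\le B\max\{t,|r|\}$ in both branches of the algorithm.

If $2|r|>t$, then (7) implies (8). If $2|r|\le t$ and $F_I=\emptyset$, Assumption 3 gives $t\ge1/B$. Then $t\le Bt^{1+\alpha}$, and (7) again suffices.

Suppose that $2|r|\le t$ and $F_I\ne\emptyset$. For an inequality index $j\notin I$ we have $-c_j(y)>t\ge2|r|$, so $-s_j\ge-c_j(y)/2$. Hence
$$-c_j(y')\le-c_j(y)+Bt\le2(1+B)(-s_j).$$
All other entries of $c(y')$ vanish. Assumption 2 and $D_x(2y-y')\ge0$ give $D_x(y')\le2D_x(y)+B(Bt)^{1+\alpha}$. Therefore
$$\Delta(y')=D_x(y')-\langle\Lambda_\star(x),c(y')\rangle\le2(1+B)\Phi+B^3t^{1+\alpha},$$
which proves (8).

For constant $t>0$, the event $2|r|>t$ implies $|r|\le h(r)+2h(r)/(\lambda t)$. This gives the second bound.

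For $t=2|r|$, the indicator in (8) vanishes. By (3), $|r|\le|c(y)-c(f_\star(x))|+|\bar\Lambda(x)|\le3B$. Hence $|r|^{1+\alpha}\le(h(r)/\lambda)^{(1+\alpha)/2}+3Bh(r)$, and Jensen's inequality gives the third bound. □

### E.3 Proofs for Section D.1

We first collect three tools used in the constructions.

**Costs.** For $0<t\le1$, let $q_t(u)=t^{1+\alpha}q(u/t)$. This function is convex and 1-Lipschitz. Its second difference with increment $w$ is at most $t^{1+\alpha}\min\{w^2/t^2,2|w|/t\}\le2|w|^{1+\alpha}$. Within each construction, the outcome $Z$ names a cost function from the stated family, so the problems share one $\Psi$. Assumption 2 then holds with an absolute constant. Assumption 3 is immediate for a single constraint with a unit normal.

**Reduction to finite dimension.** Let $\Gamma(a)=\log\mathbb E\,e^{a\tanh\theta}$ for $\theta\sim\mathcal N(0,1)$, and let $J$ be its convex conjugate on $(-1,1)$. Since $0<\Gamma''\le1$, the function $J$ is smooth and even, with
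$$J(0)=0,\qquad J'=(\Gamma')^{-1},\qquad J''\ge1 .$$
Let $\rho_w$ be the Gaussian tilted by $e^{J'(w)\tanh\theta}$. If $\mathbb E_\mu\tanh\theta_i=w_i$ for every $i$, then
$$\mathsf{KL}(\mu)=\sum_iJ(w_i)+\mathsf{KL}\big(\mu\,\big\|\otimes_i\rho_{w_i}\big).$$
Suppose the neurons are affine in the variables $\tanh\theta_i$ and $\tanh\omega_i$. Then $\bar\mu=\otimes_i\rho_{w_i}$ and $\bar\nu=\otimes_i\rho_{v_i}$. Here $(w,v)$ is the unique stationary point of (1) after the entropies are replaced by $\sum_iJ(w_i)$ and $\sum_iJ(v_i)$.

**The noise context.** In the two-context problems, context 1 has probability $p$ and empirical frequency $\hat p$. Context 2 has cost $\xi y_1$, with $\xi$ uniform on $[-1,1]$, so every feasible decision is optimal there. Let $\zeta=M^{-1}\sum_{i:x_i=2}\xi_i$.

For i.i.d. variables with finite variance and bounded density, the densities of the standardized sums converge uniformly to the normal density [Petrov, 1975, Chapter VII]. Consequently, for each fixed $C_1$ and all large $M$, given any value $\hat p\le3/4$,
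$$\text{the conditional density of }\zeta\text{ is }\gtrsim1/\varepsilon\text{ on }[-C_1\varepsilon,C_1\varepsilon].\tag{9}$$
We use this only with absolute $C_1$.

*Proof of Proposition 3.* Take one context, $\mathcal Y=\{y\le1\}$, $\phi_1=\tanh\theta$ and $\phi_2=0$. The cost is $\xi y+\varepsilon q(y)$, where $\xi\in\{\pm1\}$ has mean $-\sigma\varepsilon/2$ and $\sigma\in\{\pm1\}$ is unknown. The optimum is $\sigma/2$, with zero multiplier and entropy $J(1/2)$. Any $y$ with $\sigma y\le0$ has excess cost at least $\varepsilon/8$.

The two sample laws have relative entropy at most $M\varepsilon^2=1$. By Pinsker's inequality, the two error probabilities of any test of $\sigma$ sum to at least $1-1/\sqrt2$. □

### E.4 Proofs for Section D.2

Let $\kappa=J'(1/2)$ and $p_0=\min\{1/64,1/(16\kappa)\}$. Suppose that $p,t>0$ satisfy
$$p\le p_0,\qquad \lambda t\le\tfrac12,\qquad p\lambda t^2=p_0\varepsilon.\tag{10}$$
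Take $\mathcal Y=\{y\in\mathbb R:y\le0\}$ and the following *boundary problem*.

| Context | Probability | Cost | $\phi_1$ | $\phi_2$ |
|---|---|---|---|---|
| 1 | $p$ | $-y$ | $t(\tanh\theta-\frac12)$ | $2\tanh\omega$ |
| 2 | $1-p$ | $\xi y$ | $\tanh\theta-2$ | $2\tanh\omega-1$ |

Assumption 1 holds with $w_\star=v_\star=1/2$. The multipliers at the two contexts are 1 and 0, and $f_\star(1)=0$.

**Lemma 1.** *There is an event of probability $\gtrsim1$, not depending on $\tau$, on which $\bar\mu=\rho_w$ with*
$$|w|\le1/8,\qquad |\tau J'(w)|\le4pt.\tag{11}$$

*Proof.* Put $k=\hat p\lambda t^2$ and consider the event
$$p/2\le\hat p\le2p,\qquad |\zeta-k/2|\le k/16 .$$
By (10), $pM\ge p_0\sqrt M$. Chebyshev's inequality therefore gives the first condition probability at least $1/2$ for large $M$. Given it, $k\asymp\varepsilon$, so the second has probability $\gtrsim1$ by (9). On this event $\hat p\le1/32$ and $\hat p\kappa\le1/8$.

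Write $u=t(w-1/2)\in(-3t/2,t/2)$, $\Lambda=2v$ and $r=\max\{u,-\Lambda/\lambda\}$. At context 2 we have $w-2+(\Lambda-1)/\lambda<0$, so the residual there is $-(\Lambda-1)/\lambda$. By (4), stationarity in $v$ and in $w$ reads
$$\Lambda-1=\frac{\lambda\big(\hat pr-\tau J'(v)/2\big)}{1-\hat p},\qquad \hat pt\big([\Lambda+\lambda u]_+-1\big)+\zeta+\tau J'(w)=0.\tag{12}$$

If $\Lambda\ge1$, then $J'(v)>0$ and $r\le t/2$. If $\Lambda<1$, then $J'(v)\le\kappa$ and $r\ge-3t/2$. In both cases the first equation gives
$$-\lambda t/16-\lambda\tau\kappa\le\Lambda-1\le\lambda t/16 .$$
Now $[\Lambda+\lambda u]_+-1=\lambda u+\varrho$ with $\varrho=\max\{\Lambda-1,-1-\lambda u\}$. Since $-1-\lambda u<0$, the number $\varrho$ obeys the same two bounds. The second equation becomes
$$kw+\tau J'(w)=k/2-\zeta-\hat pt\varrho\ \in\ \big[-k/8,\ (k+\tau)/8\big].$$
The left side has absolute value at least $(k+\tau)|w|$, so $|w|\le1/8$.

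Finally, $[\Lambda+\lambda u]_+-1$ lies in $[-1,1]$, and $|\zeta|\le k\le\hat pt$. Thus (12) gives $|\tau J'(w)|\le2\hat pt\le4pt$. □

*Proof of Proposition 4.* For projection, take $t=\eta^{1/2}$ and $p=p_0$. For dual-free repairs, take $t=\eta^{1/(2+\alpha)}$ and $p=p_0t^\alpha$. In both cases the claim is $\mathcal R\gtrsim\eta/t=pt/p_0$. If $\lambda t>1/2$, then $\eta/t<2\varepsilon$ and Proposition 3 applies. Otherwise (10) holds.

On the event of Lemma 1, $\bar f(1)\le-3t/8$. Projection leaves this decision unchanged, so its excess cost is at least $3pt/8$. This proves the first claim.

Now fix a dual-free repair $T$. If $T(\rho_w,1)\le-t/8$ for every $w$ satisfying (11), then Lemma 1 gives $\mathcal R\gtrsim pt$ on the boundary problem.

Otherwise, choose $w$ satisfying (11) with $T(\rho_w,1)>-t/8$, and set
$$a=w+\tau J'(w)/t^{1+\alpha}.$$
Since $pt=p_0t^{1+\alpha}$, we have $|a|\le1/8+4p_0\le1/4$. Keep the same neurons, put all mass on context 1, and use the deterministic cost $q_t(y-t(a-1/2))$. Its minimizer is at most $-t/4$, and Assumption 1 holds with $w_\star=a$ and $v_\star=0$.

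In this problem, both derivatives of $P$ vanish at $(w,0)$. The remaining stationarity equation is $t^{1+\alpha}(w-a)+\tau J'(w)=0$, which holds by the choice of $a$. Training therefore returns exactly $\rho_w$. The repair then has excess cost at least $t^{1+\alpha}q(1/8)\gtrsim pt$. □

### E.5 Proofs for Section D.3

*Proof of Proposition 5.* Put $\delta=\sqrt\eta$, so that $\lambda\delta^2=\varepsilon$. By Proposition 3 we may assume $\delta^{1+\alpha}\ge\varepsilon$. Then $\lambda\delta=\varepsilon/\delta\le1$.

Take $\mathcal Y=\{y\in\mathbb R^2:y_2=0\}$. The unknown parameters are a sign $\sigma$ and a number $a$ with $\sigma a\in[1/8,5/8]$.

| Context | Cost | $\phi_1$ | $\phi_2$ |
|---|---|---|---|
| 1 | $q_\delta(y_1-\sigma y_2-\delta a)$ | $\delta(\tanh\theta_1,\ \tanh\theta_2-\frac12)$ | $\lambda\delta\tanh\omega$ |
| 2 | $\xi y_1$ | $(\tanh\theta_2,\ 0)$ | $0$ |

Assumption 1 holds with $w_\star=(a,1/2)$ and $v_\star=0$. At context 1, a feasible decision with $\sigma y_1\le0$ has excess cost at least $\delta^{1+\alpha}/128$. We will take $p\ge1/2$. It therefore suffices to show that every test of $\sigma$ based on $(\bar\mu,\bar\nu)$ errs with probability $\gtrsim1$ for some $(\sigma,a)$.

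Maximizing the reduced objective over $v$ gives $v=\Gamma'(\hat p\varepsilon(w_2-1/2)/\tau)$. The trained networks are thus determined by $(w,\hat p)$. With $\beta=\hat p\delta^{1+\alpha}$, the vector $w$ minimizes
$$\beta\,q\big(w_1-\sigma(w_2-\tfrac12)-a\big)+\tau J(w_1)+U(w_2)+\zeta w_2.\tag{13}$$
The function $U$ does not depend on $(\sigma,a)$, and
$$U'(u)=\tau J'(u)+\hat p\varepsilon\Big[u-\tfrac12+\Gamma'\big(\hat p\varepsilon(u-\tfrac12)/\tau\big)\Big],\qquad U''\ge\hat p\varepsilon .$$

*Case $\tau\ge8\varepsilon$.* Take $p=1$, so that $\hat p=1$ and $\zeta=0$. We have $U'(0)<0$ and $U'(1/4)\ge\tau/4-5\varepsilon/4>0$. Hence $U$ has its minimizer $u$ in $(0,1/4)$. Choose $a=\sigma(1/2-u)$. For both signs, $w=(0,u)$ minimizes every term of (13). The two problems produce identical networks.

*Case $\tau<8\varepsilon$.* Take $p=1/2$. For each $\sigma$, draw $\sigma a$ uniformly from $[1/8,5/8]$, independently of $(\hat p,\zeta)$. The event $\hat p\in[1/4,3/4]$ has probability at least $1/2$. Condition on such a value of $\hat p$, so that $\tau/\beta\le32$.

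Fix an absolute $w_0>0$ with $w_0+32J'(w_0)\le1/8$, and let $Q=[-w_0,w_0]\times[0,1/4]$. For $w\in Q$, define
$$a_\sigma(w)=w_1+\frac\tau\beta J'(w_1)+\sigma(\tfrac12-w_2),\qquad \zeta_\sigma(w)=-U'(w_2)-\sigma\tau J'(w_1).$$
Then $\sigma a_\sigma(w)\in[1/8,5/8]$ and $|\zeta_\sigma(w)|\le C_1\varepsilon$ for an absolute $C_1$.

With $(a,\zeta)=(a_\sigma(w),\zeta_\sigma(w))$, the argument of $q$ in (13) equals $-\tau J'(w_1)/\beta$. This lies in the quadratic range of $q$, and both partial derivatives of (13) vanish at $w$. So $w$ is the unique minimizer. In particular, the map $w\mapsto(a_\sigma(w),\zeta_\sigma(w))$ is injective. Its Jacobian determinant has absolute value
$$\Big(1+\frac\tau\beta J''(w_1)\Big)U''(w_2)+\tau J''(w_1)\ge\frac\varepsilon4 .$$

By (9) and a change of variables, $\mathbb P_\sigma(w\in S\mid\hat p)\gtrsim\operatorname{area}(S)$ for both signs and every Borel set $S\subseteq Q$. Given $\hat p$, a test partitions $Q$ into two sets according to its answer. Its two error probabilities therefore sum to $\gtrsim\operatorname{area}(Q)$. Averaging over $\hat p$ and then choosing the worst $(\sigma,a)$ completes the proof. □

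### E.6 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Put $\delta=\sqrt\eta$ and $a=\sqrt{2\delta}$. The bound on $\lambda$ gives $\lambda\delta\le1/2$, so $a\le1$ and $q(a)=\delta$. Denote the three constraints by $c_+,c_-,c_q$. Take $p=1/2$ and
$$\phi_1(1;\theta)=(a,\ 2\delta\tanh\theta,\ \delta),\qquad \phi_1(2;\theta)=(\tanh\theta,\ 0,\ 1).$$

In problem $\sigma\in\{\pm1\}$, context 1 has cost $2y_3-\sigma y_2-ay_1$. The point $(a,\sigma\delta,\delta)$ satisfies the KKT conditions with multiplier 1 on $c_\sigma$ and $c_q$, and multiplier 0 on $c_{-\sigma}$. Its cost is $-\delta$. Let $\phi_2(1;\cdot)$ be this multiplier, and let $\phi_2(2;\cdot)=0$. Assumption 1 holds with $w_\star=\sigma/2$.

For any $y\in\mathcal Y_\circ$, the excess costs at context 1 in the two problems sum to
$$4y_3-2ay_1+2\delta\ \ge\ 4q(y_1)-2ay_1+2\delta\ \ge\ \delta,\tag{14}$$
because the middle expression is minimized at $y_1=a/2$.

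For $|w|\le1/2$, the constraint values at context 1 are $c_q=0$, $c_{-\sigma}\le0$ and $c_\sigma=\delta(2\sigma w-1)\ge-1/\lambda$. On this interval, the reduced objective equals, up to a constant,
$$\tfrac12\hat p\varepsilon(2\sigma w-1)^2+\zeta w+\tau J(w).$$
Its stationarity equation is
$$4\hat p\varepsilon w+\tau J'(w)=z,\qquad z:=2\sigma\hat p\varepsilon-\zeta .$$

Condition on a value $\hat p\in[1/4,3/4]$. If $|z|\le\hat p\varepsilon$, the solution has $|w|\le1/4$, so by convexity it is the trained value. It is the same function of $(z,\hat p)$ in both problems. By (9), $z$ has density $\gtrsim1/\varepsilon$ on this interval in both problems. Integrating (14) shows that the two values of $\mathcal R$ sum to $\gtrsim\delta=\lambda^{-1/2}M^{-1/4}$. □

*Proof of Theorem 3.* Let $X$ be uniform on the $K$ standard basis vectors of $\mathbb R^K$. Take $\mathcal Y=\{y\in\mathbb R^2:y_2=b\}$ and $\Psi(y,z)=|y_1-y_2|+zy_1$, with $Z$ centered and independent of $X$. A KKT pair is $f_\star=(b,b)$ and $\Lambda_\star=0$, with entropy $2KJ(b)$.

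The reduced problem separates over contexts. Put $N=\tau M$. Consider a context seen $n$ times, with outcome sum $S$ and trained outputs $(y_1,y_2,\Lambda)$. For some $g\in\partial|\cdot|(y_1-y_2)$,
$$NJ'(y_1)=-S-ng,\qquad NJ'(y_2)+n\lambda(y_2-b)+n\Lambda=ng,\qquad NJ'(\Lambda)=n(y_2-b).\tag{15}$$
Thus $\Lambda$ has the sign of $y_2-b$, and $|\Lambda|\le n|y_2-b|/N$. The projected decision has excess cost $|y_1-b|$.

*The term $\sqrt\tau$.* Take $Z=0$, $K=\lceil4\lambda/\tau\rceil$ and $b=1/(2\sqrt K)$. The entropy $2KJ(b)$ is then bounded by an absolute constant. By Markov's inequality, $n\le N/(2\lambda)$ with probability at least $1/2$.

On this event, suppose $y_1>b/2$. The first equation in (15) gives $ng<0$, so $y_2\ge y_1$. The second gives
$$Nb/2<NJ'(y_2)\le(n\lambda+n^2/N)[b-y_2]_+\le\tfrac34\,Nb/2,$$
a contradiction. Hence $\mathcal R\ge b/4\ge c_\lambda\min\{1,\sqrt\tau\}$. This also settles the case $\tau>1$.

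*The term $1/\sqrt{\tau M}$, for $\tau\le1$.* Take $b=0$ and $Z$ uniform on $\{\pm2\}$.

If $N\le2$, let $K=M$. Then $n=1$ with probability at least $1/e$. On that event, (15) gives $N|J'(y_1)|\ge1$, so $|y_1|\ge\Gamma'(1/2)$.

If $N>2$, let $K=\lceil1/\tau\rceil$, so that $\mathbb En\in[N/2,N]$. The Paley–Zygmund and Markov inequalities give $N/4\le n\le16N$ with probability at least $1/16$. Given $n$, Paley–Zygmund and symmetry give $S\le-\sqrt n$ with probability at least $3/32$. We work on these events.

Substitute $\Lambda=\Gamma'(ny_2/N)$ in the second equation of (15). Its left side becomes an increasing odd function $F(y_2)$. If $y_2>y_1$, then $g=-1$, and (15) forces $y_2<0<y_1$, a contradiction. So $y_2\le y_1$, and adding the first two equations gives
$$\sqrt N/2\le|S|=NJ'(y_1)+F(y_2)\le NJ'(y_1)+F(y_1).$$
In particular, $y_1>0$. If $y_1\le1/2$, the right side is at most an absolute constant times $\lambda Ny_1$. Therefore $y_1\gtrsim1/(\lambda\sqrt N)$ in either case.

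Taking the worse of the two problems proves the theorem. □
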